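# Total variation bounds and Kanter's rate theorem for autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a causal autoregression whose independent innovations have a common density $f$ and a characteristic function equal to $1+O(|t|^\lambda)$, where $0<\lambda\le2$. Kanter showed, for regular $f$, that no estimator of the coefficients converges faster than $n^{-1/\lambda}$ except at countably many parameter values. We give a short proof based on Plancherel's identity and an elementary induction. It requires only that $\sqrt f$ have $\lambda/2$ derivatives in $L^2$, which Kanter's assumptions imply. His printed condition on the norming constants needs a correction, which we make and show to be necessary. We also give a direct proof of his discrimination distance bounds for random shifts and linear images.

## 1. Introduction

### 1.1. The estimation problem

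Heavy tailed innovations make the coefficients of an autoregression easier to estimate, since a very large observation stands out against the noise that follows it. It is natural to ask how much can be gained. Let

$$Y_m+\alpha_1Y_{m-1}+\dots+\alpha_pY_{m-p}=X_m, \tag{1.1}$$

where the $X_m$ are independent with common density $f$. Let $P_\alpha$ be the law of $(Y_1,Y_2,\dots)$, let $V_n$ be an estimate of $\alpha$ based on $n$ observations, and let $\rho$ be a metric comparable to the Euclidean one. For positive constants $c_n$ put

$$G_\alpha(t)=\liminf_{n\to\infty}P_\alpha[c_n\rho(V_n,\alpha)<t]. \tag{1.2}$$

Kanter [6, Theorem 3.1] considers innovations that are *tame of order* $\lambda$ (see Sect. 1.2) and increasing sequences $c_n=n^{1/\delta}s_n$ with $s_n$ slowly varying. His conclusion is that, outside a countable set of $\alpha$,

$$G_\alpha(+\infty)\le\tfrac12\quad\text{if }\delta<\lambda,\qquad\qquad G_\alpha(0+)\le\tfrac12\quad\text{if }\delta=\lambda. \tag{1.3}$$

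The proof in [6] uses the Kullback–Leibler discrimination distance between $f$ and its translates. This distance is unbounded, and most of the work goes into controlling its growth so that it can be averaged over a heavy tailed shift. We use instead the Hellinger affinity between $f$ and a translate, which is bounded and is itself a characteristic function. There are three steps:

(a) Average the affinity over a random shift by Fubini's theorem (Lemma 2.2).

(b) Pass from one observation to $n$ by truncating the square root of the likelihood ratio at $1$ (Lemma 2.3).

(c) Deduce that the exceptional parameters lie in countably many separated sets (Sect. 3).

### 1.2. Preliminary definitions

Write $x_+=\max(x,0)$ and $D(P,Q)=2\sup_U|P(U)-Q(U)|$. If $P$ and $Q$ have densities $u$ and $v$ with respect to some measure, then

$$D(P,Q)=2\int(u-v)_+=2E_P(1-v/u)_+ . \tag{1.4}$$

For a random variable $Z$ with characteristic function $\phi_Z$, and for $0<\lambda\le2$, define as in [6]

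$$\sigma_\lambda(Z)=2\sup_{t\ne0}|t|^{-\lambda}|1-\phi_Z(t)|.$$

Complex numbers in the closed unit disc satisfy $|1-\prod\zeta_k|\le\sum|1-\zeta_k|$. Hence, for independent $X_k$,

$$\sigma_\lambda\Big(\sum b_kX_k\Big)\le\sum|b_k|^\lambda\sigma_\lambda(X_k). \tag{1.5}$$

When the right side is finite the series converges a.s. Indeed, (1.5) for finite blocks makes it Cauchy in probability, and its terms are independent.

Let $g=\sqrt f$ and $w=|\hat g|^2/2\pi$, where $\hat g$ is the Fourier transform of $g$ in $L^2$. By Plancherel's identity, $w$ is an even probability density and

$$\int g(x)g(x+z)\,dx=\int e^{itz}w(t)\,dt. \tag{1.6}$$

Put $I_\lambda(f)=\int|t|^\lambda w(t)\,dt$. Our assumption on the innovations is that, for some $\lambda\in(0,2]$,

$$\sigma_\lambda(X_0)<\infty\quad\text{and}\quad I_\lambda(f)<\infty. \tag{1.7}$$

Tameness of order $\lambda$ in [6] includes the requirements that $\sigma_\lambda(X_0)<\infty$, that $f$ be absolutely continuous, and that the score $h=-f'/f$ be bounded or Lipschitz. By Lemma 2.1 these imply (1.7).

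### 1.3. Summary of results

Theorem 3.1 states that for a causal autoregression satisfying (1.7), and for all $\alpha$ outside a countable set,

$$G_\alpha(+\infty)\le\tfrac12\quad\text{if } c_nn^{-1/\lambda}\to\infty,\qquad G_\alpha(0+)\le\tfrac12\quad\text{if }\liminf c_nn^{-1/\lambda}>0. \tag{1.8}$$

It covers every order $p$ and every initial condition allowed in [6], including the stationary one. No symmetry is assumed.

This gives (1.3) when slow variation has its usual (Karamata) meaning and, in the case $\delta=\lambda$, when $\liminf s_n>0$. The latter proviso is missing from [6]. Moreover, slow variation is described there by $s_n/s_{n+1}\to1$, which would admit all powers of $n$. Read literally, the printed statement is false. Example 3.1 gives, for each $\lambda$, a tame model in which each conclusion of (1.8) fails for *every* increasing sequence violating the corresponding condition. Thus (1.8) covers all norming sequences for which the theorem can hold.

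Kanter's discrimination distance bounds [6, Theorems 2.1 and 2.3] are not needed for (1.8). Because they are central to his paper, we prove them separately in Sect. 4, with constants no larger than his.

### 1.4. Relation to previous work

We know of no proof of the rate theorem other than the one in [6]. It passes through three lemmas on the score, a logarithmic moment bound, the chain rule for discrimination distance, convolution inequalities and a Pinsker type inequality. None of these enters our proof of (1.8). We do keep Kanter's functional $\sigma_\lambda$ and the product inequality behind (1.5).

Step (c) is a form of Kanter's two-point argument [6, Sect. 4], which he relates to work of Le Cam. Vovk [8] proves the analogous countability theorem in regular models. Both choose the sample size according to the distance between two parameters, as we do.

Bounding total variation by conditional Hellinger distances is an established method, developed by Kabanov, Liptser and Shiryaev [5] through the Hellinger process. Up to a constant, the bound needed in step (b) also follows from the Hellinger chain inequality of Foster, Han, Qian and Rakhlin [3, Lemma D.2], which rests on a theorem of Jayram [4]. Lemma 2.3 replaces these results, for our purpose, by the expansion of one square.

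Formula (1.6) is the classical Wiener–Khinchin relation, and $I_\lambda$ is a fractional Fisher information in the sense of [7]. For non-Gaussian stable innovations that are not totally skewed, Andrews, Calder and Davis [1] show that likelihood maximizers attain the rate $n^{1/\lambda}$.

The ideas in Sect. 4 are Kanter's. Our only change there is to take the second difference before taking expectations, so that one pointwise inequality replaces his three lemmas.

## 2. Affinity inequalities

### 2.1. One-dimensional inequalities

The first lemma serves only to check that (1.7) covers the innovations of [6].

**Lemma 2.1.** *If $f$ is absolutely continuous and its score $h$ is bounded or Lipschitz, then $I_\lambda(f)<\infty$ for all $\lambda\in(0,2]$.*

*Proof.* As $w$ is a probability density, it suffices to take $\lambda=2$. Since $f'=-hf$ a.e., we have $f(x)=f(0)\exp(-\int_0^xh)>0$. If $h$ is bounded, then $g'=-hg/2\in L^2$ and $I_2(f)=\int(g')^2<\infty$.

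If $h$ has Lipschitz constant $L$, then

$$\Delta(x,z):=\log\frac{f(x)^2}{f(x+z)f(x-z)}=\int_0^{|z|}\big(h(x+y)-h(x-y)\big)\,dy \tag{2.1}$$

is at most $Lz^2$. Thus $g(x+z)g(x-z)\ge e^{-Lz^2/2}f(x)$. Integrating and using (1.6), we get $\int(1-\cos2tz)\,w(t)\,dt\le Lz^2/2$. Divide by $2z^2$ and let $z\to0$. Fatou's lemma gives $I_2(f)\le L/4$. Q.E.D.

**Lemma 2.2.** *If $X$ has density $f$ and $Z$ is independent of $X$, then*

$$1-E\sqrt{f(X+Z)/f(X)}\le\tfrac12I_\lambda(f)\,\sigma_\lambda(Z).$$

*Proof.* By (1.6) and Fubini's theorem the left side equals $\int(1-\phi_Z(t))\,w(t)\,dt$, and $|1-\phi_Z(t)|\le\frac12\sigma_\lambda(Z)|t|^\lambda$. Q.E.D.

*Remark 2.1.* If $\sqrt f$ has bounded variation, then $w(t)=O(t^{-2})$, so $I_\lambda(f)<\infty$ for $\lambda<1$. Hence (1.7) also admits one-sided Pareto innovations of index $\lambda<1$. For these the discrimination distance can be infinite for arbitrarily small shifts.

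### 2.2. Multi-dimensional inequalities

**Lemma 2.3.** *Let $\mathcal F_0\subset\dots\subset\mathcal F_n$ be $\sigma$-fields. For $1\le m\le n$ let $R_m\ge0$ be $\mathcal F_m$-measurable with $E(R_m^2\mid\mathcal F_{m-1})\le1$. Then $\Lambda=R_1^2\cdots R_n^2$ satisfies*

$$\big(E(1-\Lambda)_+\big)^2\le8\sum_{m=1}^n(1-ER_m).$$

*Proof.* Put $T_0=1$, $T_m=\min(1,R_1\cdots R_m)$ and $\theta_m=E(R_m\mid\mathcal F_{m-1})\le1$. Since $1\ge T_m\ge\min(1,T_{m-1}R_m)$, we have $(1-T_m)^2\le(1-T_{m-1}R_m)^2$. Therefore

$$E\big((1-T_m)^2\mid\mathcal F_{m-1}\big)\le1-2T_{m-1}\theta_m+T_{m-1}^2=(1-T_{m-1})^2+2T_{m-1}(1-\theta_m).$$

Using $T_{m-1}\le1$, taking expectations and summing, we obtain $E(1-T_n)^2\le2\sum(1-ER_m)$. Finally $(1-\Lambda)_+=1-T_n^2\le2(1-T_n)$, and the Cauchy–Schwarz inequality applies. Q.E.D.

## 3. Parameter estimation for autoregressive processes

### 3.1. Conventions

For $\alpha\in\mathbb R^p$ write $\alpha(z)=1+\alpha_1z+\dots+\alpha_pz^p$. Let $M$ be any set of *causal* parameters, meaning that $\alpha(z)\ne0$ for $|z|\le1$. The parameter space of [6] is such a set. Let $\rho$ be a metric on $M$ lying between two positive multiples of the Euclidean distance $|\alpha-\beta|$.

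Let $(X_k)_{k\in\mathbb Z}$ be independent with common density $f$, and assume (1.7). Fix $\omega\in\{0,1,\dots,\infty\}$ and define

$$Y_m(\alpha)=\sum_{-\omega\le k\le m}\psi_{m-k}(\alpha)X_k,\qquad\text{where}\quad\frac1{\alpha(z)}=\sum_{k\ge0}\psi_k(\alpha)z^k. \tag{3.1}$$

Empty sums are $0$. The $\psi_k$ decay geometrically, so the series converges, and (1.1) holds for $m\ge1$. The choice $\omega=\infty$ gives the stationary process.

We write $P_\alpha$ for the law of $(Y_m(\alpha))_{m\ge1}$, and $D_n(\alpha,\beta)$ for the distance $D$ between the laws of the first $n$ coordinates under $P_\alpha$ and $P_\beta$.

### 3.2. The rate of convergence

**Lemma 3.1.** *Under these conventions, for each $\alpha\in M$ there is $C_\alpha<\infty$ such that*

$$D_n(\alpha,\beta)^2\le C_\alpha\,n\,\rho(\alpha,\beta)^\lambda\qquad(\beta\in M,\ n\ge1). \tag{3.2}$$

*Proof.* Let $\mathcal F_m$ be generated by $(X_k)_{k\le m}$. Given $\mathcal F_0$, the vector $(Y_1(\beta),\dots,Y_n(\beta))$ has density

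$$\prod_{m=1}^nf\Big(y_m+\sum_{j=1}^p\beta_jy_{m-j}\Big),\qquad\text{where } y_k=Y_k(\beta)\text{ for }k\le0.$$

Divide this by the corresponding density for $\alpha$, and evaluate at $y_m=Y_m(\alpha)$, $1\le m\le n$. The result is $\Lambda=\prod_{m=1}^nf(X_m+Z_m)/f(X_m)$, where

$$Z_m=\sum_{j=1}^p(\beta_j-\alpha_j)Y_{m-j}(\alpha)+\sum_{j=m}^p\beta_j\big(Y_{m-j}(\beta)-Y_{m-j}(\alpha)\big). \tag{3.3}$$

The second sum accounts for the initial values and is empty when $m>p$. Adjoining $(X_k)_{k\le0}$ to the observations cannot decrease $D$, so (1.4) gives $D_n(\alpha,\beta)\le2E(1-\Lambda)_+$.

The shift $Z_m$ is $\mathcal F_{m-1}$-measurable. Hence $R_m=\sqrt{f(X_m+Z_m)/f(X_m)}$ satisfies $E(R_m^2\mid\mathcal F_{m-1})\le\int f(x+Z_m)\,dx=1$. Lemmas 2.3 and 2.2 now give

$$D_n(\alpha,\beta)^2\le16\,I_\lambda(f)\sum_{m=1}^n\sigma_\lambda(Z_m). \tag{3.4}$$

Choose $r>1$ and $\varepsilon>0$ so that $|\beta(z)|\ge\varepsilon$ whenever $|z|\le r$ and $|\beta-\alpha|\le\varepsilon$. Since $D_n\le2$, it suffices to prove (3.2) for such $\beta$. Cauchy's estimate, applied to $1/\alpha(z)$ and to $1/\beta(z)-1/\alpha(z)=(\alpha(z)-\beta(z))/(\alpha(z)\beta(z))$, gives

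$$|\psi_k(\alpha)|\le Cr^{-k},\qquad|\psi_k(\beta)-\psi_k(\alpha)|\le C|\beta-\alpha|r^{-k}.$$

So the coefficient of $X_{m-k}$ in (3.3) is $O(|\beta-\alpha|r^{-k})$, uniformly in $m$, $k$ and $\beta$. By (1.5), $\sigma_\lambda(Z_m)=O(|\beta-\alpha|^\lambda)$ uniformly in $m$, and (3.4) yields (3.2). Q.E.D.

**Theorem 3.1.** *In the model of Sect. 3.1, with innovations satisfying (1.7), let $V_n:\mathbb R^n\to M$ be any Borel measurable estimates. There is a countable set $M'$ such that, for every $\alpha\in M\setminus M'$ and every positive sequence $c_n$:*

(i) *if $c_nn^{-1/\lambda}\to\infty$, then $G_\alpha(+\infty)\le1/2$;*

(ii) *if $\liminf c_nn^{-1/\lambda}>0$, then $G_\alpha(0+)\le1/2$.*

*Proof.* For rational $t>0$ and positive integers $k,N$, let $S(t,k,N)$ be the set of $\alpha\in M$ such that $C_\alpha\le k^2$ and

$$P_\alpha\big[\rho(V_n,\alpha)<tn^{-1/\lambda}\big]>\tfrac12+kt^{\lambda/2}\qquad\text{for all }n\ge N. \tag{3.5}$$

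Suppose two of its points $\alpha,\beta$ are at distance $d$, with $0<d\le2tN^{-1/\lambda}$. Take $n=\lceil(2t/d)^\lambda\rceil$. Then

$$n\ge N,\qquad tn^{-1/\lambda}\le d/2,\qquad nd^\lambda\le2(2t)^\lambda\le8t^\lambda.$$

By the middle inequality, the events in (3.5) for $\alpha$ and for $\beta$ are disjoint. Adding their probabilities and using (3.2), we get

$$1+2kt^{\lambda/2}<1+\tfrac12D_n(\alpha,\beta)\le1+\sqrt2\,kt^{\lambda/2},$$

which is impossible. Thus distinct points of $S(t,k,N)$ are more than $2tN^{-1/\lambda}$ apart, and the set is countable.

Let $M'$ be the union of all the sets $S(t,k,N)$, and let $H_\alpha$ denote (1.2) with $c_n=n^{1/\lambda}$. If $\alpha\notin M'$ and $k^2\ge C_\alpha$, then $H_\alpha(t)\le\frac12+kt^{\lambda/2}$ for every rational $t>0$. Hence $H_\alpha(0+)\le\frac12$.

If $c_n\ge bn^{1/\lambda}$ for all large $n$, where $b>0$, then $G_\alpha(t)\le H_\alpha(t/b)$. Let $b\to\infty$ to obtain (i), and let $t\downarrow0$ to obtain (ii). Q.E.D.

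The following example is not part of the proof. It justifies the correction described in Sect. 1.3.

*Example 3.1.* Take $p=1$, $\omega=\infty$ and $M=(-1,1)$ with the usual metric. For each $\lambda$ there are tame innovations, estimates $W_n$ and a constant $a$ such that

$$\liminf_nP_\alpha\big[|W_n-\alpha|<an^{-1/\lambda}\big]\ge\tfrac23\qquad(\alpha\in M). \tag{3.6}$$

For $\lambda=2$, take $f\propto(1+x^2)^{-3}$, $a=1$ and the Yule–Walker estimate. Then $\sqrt n(W_n-\alpha)$ is asymptotically $N(0,1-\alpha^2)$ [2, Theorem 8.1.1].

For $\lambda<2$, take $f\propto(1+x^2)^{-(1+\lambda)/2}$. Let $\tau$ be the first $m\ge1$ with $|Y_m|\ge\varepsilon n^{1/\lambda}$. Put $W_n=-Y_{\tau+1}/Y_\tau$ if $\tau<n$, and $W_n=0$ otherwise. Given the past, each step reaches the threshold with probability at least $P[X_0\ge\varepsilon n^{1/\lambda}]\sim c\varepsilon^{-\lambda}/n$, where $c>0$. On $[\tau<n]$ we have $W_n-\alpha=-X_{\tau+1}/Y_\tau$. So the left side of (3.6) is at least $(1-e^{-c\varepsilon^{-\lambda}})P[|X_0|<a\varepsilon]$. Take $\varepsilon$ small and then $a$ large.

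Now let $c_n$ be increasing with $\ell=\liminf c_nn^{-1/\lambda}<\infty$. Choose $n_k$ along which this lower limit is attained, so sparse that $d_k=6an_k^{-1/\lambda}$ satisfies $d_1\le1/2$ and $d_{k+1}\le d_k/4$. The points $\sum_{j\le k}e_jd_j$, with $e_j\in\{0,1\}$, are at least $d_k$ apart. For $n_k\le n<n_{k+1}$, let $V_n$ be the one nearest to $W_n$, taking the smaller in a tie.

Each $\alpha=\sum_{j\ge1}e_jd_j$ lies within $\frac43d_{k+1}\le d_k/3$ of its $k$-th partial sum. On the event in (3.6) we have $|W_n-\alpha|<d_k/6$, so $V_n$ equals that partial sum and

$$c_n|V_n-\alpha|\le\tfrac43c_{n_{k+1}}d_{k+1}\to8a\ell.$$

For these uncountably many $\alpha$, therefore, $G_\alpha(t)\ge2/3$ whenever $t>8a\ell$. The conclusion of (i) fails, and if $\ell=0$ so does that of (ii).

## 4. Discrimination distance inequalities

*Conventions.* In this section densities on $\mathbb R$ are absolutely continuous with locally bounded score $h$. Let $L$ be the Lipschitz constant of $h$, and put

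$$B=\sup_x(1+|x|)|h(x)|,\qquad J=\max(2B,L/\log2).$$

Each bound is asserted when the constants in it are finite. With $\Delta$ as in (2.1), define $\Delta^*(z)=\sup_x|\Delta(x,z)|$. Following [6], put $\mu_\lambda(Z)=\sup_{t>0}t^{-\lambda}E(1-e^{-t|Z|})$.

For a random variable or vector $X$ with density $f$, define

$$K^*(AX+z:X)=E\log\big(f(X)/f(AX+z)\big).$$

When $A$ is invertible, a change of variables shows that this is the discrimination distance $K(AX+z:X)$ plus $\log|\det A|$.

**Theorem 4.1.** *Let $Z=\sum b_iX_i$ converge a.s. If $0<\lambda_i<1$ for all $i$, then*

$$E\Delta^*(Z)\le2B\sum\Gamma(\lambda_i)\,\mu_{\lambda_i}(X_i)\,|b_i|^{\lambda_i}. \tag{4.1}$$

*If the $X_i$ are independent and $0<\lambda_i\le2$ for all $i$, then*

$$E\Delta^*(Z)\le J\sum\Gamma(\lambda_i)\,\sigma_{\lambda_i}(X_i)\,|b_i|^{\lambda_i}, \tag{4.2}$$

*and $J$ may be replaced by $L$ when every $\lambda_i$ equals $2$.*

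*Proof.* Among intervals of given length, the integral of $(1+|y|)^{-1}$ is largest over the one centred at $0$. So (2.1) gives

$$\Delta^*(z)\le\min\{Lz^2,\ 2B\log(1+|z|)\}\le J\log(1+z^2), \tag{4.3}$$

where the last step uses the first entry for $|z|\le1$ and the second for $|z|\ge1$. We also have the Frullani integrals

$$\log(1+|z|)=\int_0^\infty(1-e^{-t|z|})\,\frac{e^{-t}}t\,dt,\qquad\log(1+z^2)=\int_0^\infty2(1-\cos tz)\,\frac{e^{-t}}t\,dt.$$

Subadditivity of $1-e^{-|z|}$ in the first case, and the product inequality preceding (1.5) in the second, give

$$E(1-e^{-t|Z|})\le\sum\mu_{\lambda_i}(X_i)|b_it|^{\lambda_i},\qquad2E(1-\cos tZ)\le\sum\sigma_{\lambda_i}(X_i)|b_it|^{\lambda_i}.$$

Integrating against $e^{-t}dt/t$ proves (4.1) and (4.2). If every $\lambda_i=2$, divide the second inequality by $t^2$ and let $t\to0$. Fatou's lemma gives $EZ^2\le\sum\sigma_2(X_i)b_i^2$, and we use $\Delta^*(z)\le Lz^2$. Q.E.D.

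*Remark 4.1.* If $X$ has density $f$, then, when the terms are finite,

$$K^*(aX+z:X)+K^*(aX-z:X)-2K^*(aX:X)=E\Delta(aX,z).$$

For $a\ne0$ the left side is unchanged when $K^*$ is replaced by $K$. Its modulus is at most $\Delta^*(z)$, so Theorem 4.1 contains [6, Theorem 2.1].

The next result contains [6, Theorem 2.3].

**Corollary 4.1.** *Let $X=(X_1,\dots,X_n)$ have independent components with $\sigma=\max_i\sigma_\lambda(X_i)<\infty$, where $0<\lambda\le2$. Suppose that the constants $J$ of their densities $f_i$ are at most $J_0<\infty$; if $\lambda=2$, it suffices that the constants $L$ be at most $J_0$. Let $A=(a_{ij})$ be an $n\times n$ matrix, and obtain $\bar A$ by changing the signs of its off-diagonal entries. Then*

$$\Big|K^*(AX:X)+K^*(\bar AX:X)-2\sum_iK^*(a_{ii}X_i:X_i)\Big|\le\Gamma(\lambda)\,J_0\,\sigma\sum_{i\ne j}|a_{ij}|^\lambda. \tag{4.4}$$

*Proof.* The preceding proof shows that $E\log(1+W^2)<\infty$ for every linear combination $W$ of the $X_i$, and that $EW^2<\infty$ if $\lambda=2$. Also $|\log f_i(x)|$ is $O(1+\log(1+x^2))$ when $B<\infty$, and is $O(1+x^2)$ when $L<\infty$. So all terms in (4.4) are finite.

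With $Z_i=\sum_{j\ne i}a_{ij}X_j$, the product form of the joint density gives

$$K^*(AX:X)=\sum_iE\log\big(f_i(X_i)/f_i(a_{ii}X_i+Z_i)\big).$$

The same holds for $\bar A$ with $-Z_i$ in place of $Z_i$. The expression inside the modulus in (4.4) is therefore $\sum_iE\Delta_i(a_{ii}X_i,Z_i)$, where $\Delta_i$ is (2.1) for $f_i$. Apply Theorem 4.1 to each term. Q.E.D.

## References

1. Andrews, B., Calder, M., Davis, R.A.: Maximum likelihood estimation for $\alpha$-stable autoregressive processes. Ann. Stat. **37**, 1946–1982 (2009)
2. Brockwell, P.J., Davis, R.A.: Time series: theory and methods, 2nd edn. New York: Springer 1991
3. Foster, D.J., Han, Y., Qian, J., Rakhlin, A.: Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122 (2024)
4. Jayram, T.S.: Hellinger strikes back: a note on the multi-party information complexity of AND. In: APPROX–RANDOM 2009. (Lect. Notes Comput. Sci., vol. 5687, pp. 562–573) Berlin Heidelberg: Springer 2009
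5. Kabanov, Yu.M., Liptser, R.Sh., Shiryaev, A.N.: On the variation distance for probability measures defined on a filtered space. Probab. Th. Rel. Fields **71**, 19–35 (1986)
6. Kanter, M.: Discrimination distance bounds and statistical applications. Probab. Th. Rel. Fields **86**, 403–422 (1990)
7. Rougerie, N.: On two properties of the Fisher information. arXiv:1912.03150 (2019)
8. Vovk, V.: Superefficiency from the vantage point of computability. Stat. Sci. **24**, 73–86 (2009)
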